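# On the Emergence of the Median Voter as Leader in Opinion Dynamics with Weak Conviction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Alutto, Zino, Johansson, and Fontan, agents average their opinions while their leadership grows with the strength of their views and falls with disagreement. We determine the complete outcome of this process in two regimes, for every initial leadership profile in $(0,1)^n$. First, take any strongly connected network on which the centrality-weighted median of the initial opinions is unique, nonzero, and held by one agent. If the conviction parameters are sufficiently small and nearly equal, every trajectory converges to one explicit equilibrium, at which that agent is the only leader. If all opinions have the same sign, convictions may be in any fixed ratios, which then reweight the median. Second, for opinions of the same sign on connected undirected networks, we prove convergence under an explicit smallness condition that involves neither the graph nor its size. The limit solves a convex problem with an $\ell_1$ penalty, and the leaders are exactly the agents whose penalty vanishes.

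## I. Introduction

Averaging is the standard mathematical description of social influence [1]. In the DeGroot model, a strongly connected group settles on a centrality-weighted mean of its initial opinions. In the models of Taylor [2] and Friedkin and Johnsen [3], agents remain partly attached to their initial views, and the most stubborn ones steer the outcome. Stubbornness is an input to these models, so they cannot explain who comes to lead. Reflected appraisal models [4] let social power evolve, but do not tie it to the opinions that agents hold.

Alutto, Zino, Johansson, and Fontan made this link in [5], and then proposed in [6] a model in which leadership obeys a replicator equation. They ask whether leaders can be predicted in advance, and whether leadership belongs to the individual or depends on the others. Their results certify that an agent with conviction parameter $\rho_i>1$ and a suitable initial state becomes a leader, and that some agents influenced by certified leaders do not. These results do not give convergence of the whole network, and they do not apply when all $\rho_i\le1$.

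In this paper, we answer both questions under weak conviction, without replacing the coupled equations by a reduced model. Theorem 1 treats any strongly connected directed network with a unique median agent whose opinion is nonzero. It requires small convictions that are either nearly equal or, if all opinions share a sign, close to any fixed ratios. The threshold for smallness depends on the network, the opinions, and these ratios, but not on the initial leadership. Although the model rewards strong opinions, the only leader to emerge is the *median* agent, and the group gathers near that agent's opinion.

Theorem 2 covers populations of any size, for opinions of one sign on connected undirected networks. Under an explicit condition on convictions and opinions alone, it proves convergence and identifies all leaders through a convex problem. On well-mixed networks, these leaders again lie near the median.

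The outcome recalls Black's median voter theorem [7], although nobody votes here. Medians also occur in opinion models [8] and consensus protocols [9] that are built to produce them, whereas in [6] agents only average. The closest mathematical precedents are iteratively reweighted least squares, going back to [10], and Physarum dynamics for $\ell_1$ minimization [11]–[13]. From them we borrow a logarithmic barrier and a weighted quadratic energy. Those dynamics solve a least-squares problem instantaneously and have fixed costs. Here opinions lag behind leadership, the costs depend on the state and may vanish, and the network may be directed. For Theorem 2 we also use the classical Popov multiplier [14].

Section II recalls the model, and Section III derives two general tools. Section IV contains the main results. Section V concludes.

## II. Leadership-opinion Model

### A. State variables and dynamics

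There are $n\ge2$ agents, who interact through a nonnegative row-stochastic matrix $W$. Agent $i$ has an opinion $x_i$, an initial opinion $u_i:=x_i(0)$, a leadership level $y_i$, and a conviction parameter $\rho_i>0$. The model of [6] is

$$
\begin{aligned}
\dot x_i&=(1-y_i)\big((Wx)_i-x_i\big)-y_i(x_i-u_i),\\
\dot y_i&=y_i(1-y_i)\big(\rho_ix_i^2-(x_i-(Wx)_i)^2\big).
\end{aligned}\tag{1}
$$

Agent $i$ *emerges as a leader* if $y_i(t)\to1$. The values $y_i=0$ and $y_i=1$ never change, so we exclude them initially.

**Assumption 1.** $W$ is irreducible, $u\in[-1,1]^n$, and $y(0)\in(0,1)^n$.

Then $y(t)\in(0,1)^n$ for all $t$. Opinions stay in $[\min u,\max u]$, since $\dot x_i+x_i$ is a convex combination of $(Wx)_i$ and $u_i$.

### B. Notation

The *centrality* $\pi$ is the positive probability vector with $\pi^\top W=\pi^\top$. We write
$$\langle\xi,\xi'\rangle=\sum\nolimits_i\pi_i\xi_i\xi_i',\qquad \|\xi\|^2=\langle\xi,\xi\rangle,\qquad \bar\xi=\langle\xi,\mathbf 1\rangle,$$
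and $L=I-W$, $Y=\operatorname{diag}(y)$, $r_i=\sqrt{\rho_i}$. The remaining variables are listed below.

| Symbol | Meaning |
|---|---|
| $d=-Lx$ | misalignment with the neighbors |
| $e=x-u$ | displacement from the initial opinion |
| $\eta=\dot x$ | opinion velocity |
| $h_i=\rho_ix_i^2-d_i^2$ | payoff advantage of leading |
| $w_i=y_i/(1-y_i)$, $v_i=1/w_i$, $z_i=\log w_i$ | odds, inverse odds, and log-odds of leading |

From (1),

$$
\dot z_i=h_i,\qquad d_i=w_ie_i+(1+w_i)\eta_i,\qquad \bar d=0. \tag{2}
$$

The middle relation is equivalent to

$$
e_i=v_id_i-(1+v_i)\eta_i. \tag{3}
$$

The kernel of $L$ is spanned by $\mathbf 1$, so $\|d\|$ and $\|x-\bar x\mathbf 1\|$ are comparable, with constants depending on $W$.

## III. General Results on the Model

The first tool measures the contraction of the opinion dynamics. Let $A_y=I-(I-Y)W$, so that $\dot x=-A_yx+Yu$.

**Lemma 1.** *For irreducible $W$ there is $c>0$ such that, for all $y\in[0,1]^n$ and $\xi\in\mathbb R^n$,*

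$$
\langle\xi,A_y\xi\rangle\ge c\big(\|\xi-\bar\xi\mathbf 1\|^2+\bar y\|\xi\|^2\big).
$$

*Moreover, along (1),*

$$
\tfrac{d}{dt}\|\eta\|^2\le-c\bar y\|\eta\|^2+2\|\eta\|\|f\|, \tag{4}
$$

*where $f_i=y_i(1-y_i)h_i((Wx)_i-u_i)=(1-y_i)h_i(d_i-\eta_i)$.*

*Proof.* By stationarity of $\pi$,

$$
\begin{aligned}
\langle\xi,A_y\xi\rangle&=\tfrac12\sum_{i,j}\pi_iW_{ij}\big[(1-y_i)(\xi_i-\xi_j)^2+y_i(\xi_i^2+\xi_j^2)\big]\\
&\ge\tfrac18\sum_{i,j}\pi_iW_{ij}(\xi_i-\xi_j)^2+\tfrac14\sum_i\pi_iy_i\xi_i^2 .
\end{aligned}
$$

By irreducibility, the first sum controls $\|\xi-\bar\xi\mathbf 1\|^2$. Also $\bar y\bar\xi^2\le2\sum_i\pi_iy_i\xi_i^2+2\|\xi-\bar\xi\mathbf 1\|^2$. This proves the first claim. Differentiating (1) gives $\dot\eta=-A_y\eta-f$, and (4) follows. ∎

The second tool is an algebraic identity for a single agent, whose index we omit.

**Lemma 2.** *Let Assumption 1 hold.*

*(i) Let $g,\theta,v^\circ$ be real numbers with $(1-g^2)v^\circ=0$, and put $m=d-g\theta$. Then*

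$$
(v-v^\circ)(d^2-\theta^2)=2m(e-g\theta v^\circ)+2(1+v)m\eta-(v+v^\circ)m^2-(1-g^2)\theta^2v. \tag{5}
$$

*(ii) Let $u,x^\circ>0$, and let $g\in[-1,1]$ satisfy $g(x^\circ-u)=|x^\circ-u|$. Put $\kappa=x^\circ/u$, $v^\circ=|x^\circ-u|/(rx^\circ)$, and $m=d-grx$. Then*

$$
\tfrac\kappa2(v^\circ-v)h=m(x-x^\circ)+\tfrac\kappa2\big[2(1+v)m\eta-(v+v^\circ)m^2-(1-g^2)\rho x^2v\big]. \tag{6}
$$

*Proof.* Write $d^2-\theta^2=m(d+g\theta)-(1-g^2)\theta^2$. By (3), $v(d+g\theta)=2e+2(1+v)\eta-vm$. Also $v^\circ(d+g\theta)=2g\theta v^\circ+v^\circ m$. These relations give (5). For (6), take $\theta=rx$ and note that $e-grxv^\circ=(x-x^\circ)/\kappa$. ∎

## IV. Leadership Emergence

Section IV-A treats directed networks, and Section IV-B treats undirected networks of arbitrary size.

### A. Emergence of the median agent

Fix a profile of relative convictions $\sigma\in(0,\infty)^n$. We call $k$ the *median agent* if no other agent has initial opinion $u_k$, and each of the sets $\{i:u_i<u_k\}$ and $\{i:u_i>u_k\}$ carries less than half of the total weight $\sum_i\pi_i\sigma_i$. There is exactly one median agent whenever the opinions are distinct and no set carries exactly half of the weight.

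**Assumption 2.** A median agent $k$ exists and $u_k\ne0$. In addition, either

- (a) $\sigma=\mathbf 1$, or
- (b) the initial opinions are all positive or all negative.

We consider convictions such that

$$
0<\varepsilon\le\varepsilon_0,\qquad |r_i/\varepsilon-\sigma_i|\le\varepsilon_0\quad\text{for all }i. \tag{7}
$$

Assumptions 1 and 2 and condition (7), with $\varepsilon_0$ small, are in force throughout this subsection. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(W,u,\sigma)$. The symbol $o(1)$ denotes a bound that tends to zero with $\varepsilon_0$, uniformly in $y(0)$ and in the convictions allowed by (7). "Eventually" means after a time that may depend on the solution.

By the symmetry $(x,u)\mapsto(-x,-u)$, we assume in the proofs that $a:=u_k>0$. Set $b_i=|a-u_i|$ for all $i$, and $g_i=\operatorname{sgn}(a-u_i)$ for $i\ne k$. Define $g_k$ by

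$$
\sum\nolimits_i\pi_i\sigma_ig_i=0. \tag{8}
$$

The median property says precisely that $|g_k|<1$.

We first show that rival leaders cannot persist, however entrenched they are initially.

**Lemma 3.** *Eventually, $\min_iw_i=o(1)$ and $\|d\|=o(1)$.*

*Proof.* For $\alpha\in\{u_1,\dots,u_n\}$, let $H_\alpha=\sum_{i:u_i\ne\alpha}\log(1+w_i)$, and let $H=\min_\alpha H_\alpha$. Then

$$
\dot H_\alpha\le n\rho_{\max}-\sum\nolimits_{i:u_i\ne\alpha}y_id_i^2. \tag{9}
$$

When shifting time below, we keep $u$ fixed as a parameter of (1).

*Step 1: eventually $H=o(1)$.* Fix $\gamma>0$. We claim that there is an integer $N$ such that, whenever $n\rho_{\max}\le N^{-2}$,

$$
H(t)\ge\gamma\ \Longrightarrow\ H(t+N)\le H(t)-1/N. \tag{10}
$$

Otherwise, for each $N$ choose a violating solution, and shift the time of violation to $0$. Along a subsequence, the same $\alpha$ attains $H(0)$, and the solutions converge locally uniformly to a solution of (1) with $\rho=0$ and $y\in[0,1]^n$. Since $H_\alpha(N)>H_\alpha(0)-1/N$, inequality (9) gives
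$$\int_0^N\sum\nolimits_{i:u_i\ne\alpha}y_id_i^2\,dt\le2/N.$$

In the limit solution, therefore, $y_id_i\equiv0$ and $y_i$ is constant whenever $u_i\ne\alpha$. One such agent $j$ has $y_j>0$, because $H_\alpha(0)\ge\gamma$ along the sequence. All $y_i$ are nonincreasing, so $y\to y^\infty\ne0$. By Lemma 1, $x$ converges to the solution $\chi$ of
$$\chi_i=(1-y_i^\infty)(W\chi)_i+y_i^\infty u_i.$$

Let $S=\{i:u_i=\alpha,\ y_i^\infty>0\}$. For $i\notin S$ we have $\chi_i=(W\chi)_i$, and in particular $\chi_j=u_j$. Suppose $u_j>\alpha$, the other case being symmetric. No agent in $S$ can attain $\max\chi$. Hence every agent attaining the maximum has all its neighbors attaining it, and irreducibility gives $\chi=u_j\mathbf 1$. It follows that $y_i^\infty=0$ whenever $u_i\ne u_j$.

Thus $H_{u_j}(t_1)<\gamma/2$ at some time $t_1$, both for the limit solution and for the $N$th solution with $N$ large. By (9), the latter satisfies $H(N)<\gamma/2+1/N\le H(0)-1/N$. This contradiction proves (10).

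Together, (9) and (10) give $\limsup_tH\le\gamma+2nN\rho_{\max}$. So eventually $H=o(1)$. The initial opinions are not all equal, and hence $\min_iw_i=o(1)$.

*Step 2: eventually $\|d\|=o(1)$.* Suppose not. Shift a sequence of solutions with $\rho\to0$ to sufficiently late times of violation, and pass to a limit. We obtain a bounded solution on $(-\infty,0]$ with $\rho=0$ and $d(0)\ne0$. By Step 1, at each time all its agents with $y_i>0$ share the same $u_i$.

If $y(0)=0$, then $y\equiv0$, and $\xi=x-\bar x\mathbf 1$ contracts exponentially by Lemma 1. Otherwise, some $j$ has $y_j(t)\ge y_j(0)>0$ for all $t\le0$. Then $\xi=x-u_j\mathbf 1$ satisfies $\dot\xi=-A_y\xi$ and again contracts exponentially. In both cases, boundedness on $(-\infty,0]$ forces $\xi(0)=0$. So $d(0)=0$, a contradiction. ∎

Next we control the lag of opinions behind leadership. The estimate remains valid when all leadership levels are close to zero.

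**Lemma 4.** *The function $K=\|\eta\|^2/\bar y$ eventually satisfies*

$$
\dot K\le-c\|\eta\|^2+o(1)\big(\varepsilon^2\bar x^2+\|d\|^2\big). \tag{11}
$$

*Proof.* Let $P=\|x-\bar x\mathbf 1\|^2$. From $\dot x=-Lx-Y(Wx-u)$ and Lemma 1 with $y=0$, we get $\dot P\le-cP+C\bar y^2$. Also $\dot{\bar y}\ge-C\|d\|^2\bar y$. By Lemma 3, eventually
$$\tfrac{d}{dt}(P/\bar y^2)\le-cP/\bar y^2+C,$$
and so eventually $\|d\|\le C\bar y$.

Now use (4) and $\|f\|\le C\bar y\|h\|$ to obtain

$$
\dot K\le-c\|\eta\|^2+C\|\eta\|\|h\|+C\|\eta\|^2\|d\|^2/\bar y .
$$

The last term is $o(1)\|\eta\|^2$. Moreover, $\|h\|\le C(\varepsilon^2\bar x^2+\|d\|^2)=o(1)$. Young's inequality gives (11). ∎

The following result is the global part of the argument, in which the median is selected.

**Proposition 1.** *Let $\gamma>0$. If $\varepsilon_0$ is small enough, every solution reaches a state at which*

$$
|d_i-g_ir_ia|\le\gamma\varepsilon\ \ (i\ne k),\qquad \varepsilon v_k\le\gamma,\qquad \|\eta\|\le\gamma\varepsilon. \tag{12}
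$$

*Proof.* It suffices to obtain (12) with $C\gamma$ in place of $\gamma$, for $\varepsilon_0\le\gamma\le1/2$. We work at times when Lemmas 3 and 4 apply.

*Case (a).* Define

$$
\theta=\bar b/\bar v,\qquad q=\theta v,\qquad m=d-\theta g,\qquad U=-\sum\nolimits_i\pi_ib_i\log q_i .
$$

Then $\theta=o(1)$, $\bar q=\bar b$, and $\bar m=0$. In particular, $q$ is bounded and $U$ is bounded below. Put

$$
D=\|m\|^2+\|\eta\|^2+\theta^2q_k,\qquad \Theta^2=\theta^2+\varepsilon^2\bar x^2 .
$$

Since $|x_i-\bar x|\le C\|d\|$ and $\|d\|\le\|m\|+\theta$, condition (7) gives

$$
|\rho_ix_i^2-\varepsilon^2\bar x^2|\le o(1)\big(\varepsilon^2\bar x^2+\|d\|^2\big)\le o(1)(D+\Theta^2). \tag{13}
$$

By (2), $\dot\theta/\theta=\langle q,h\rangle/\bar b$ and $\dot U=\langle b-q,h\rangle$. The vector $q-b$ has mean zero, so terms common to all agents cancel. Hence

$$
\dot U\le\sum\nolimits_i\pi_i(q_i-b_i)(d_i^2-\theta^2)+o(1)(D+\Theta^2).
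$$

By (5) with $v_i^\circ=b_i/\theta$, the sum equals

$$
2\theta\langle m,x-a\mathbf 1\rangle+2\sum_i\pi_i(\theta+q_i)m_i\eta_i-\sum_i\pi_i(q_i+b_i)m_i^2-\pi_k(1-g_k^2)\theta^2q_k .
$$

Because $\bar m=0$, the first term is at most $C\theta\|m\|\|d\|=o(1)(D+\Theta^2)$. For the same reason, $\sum_i\pi_ib_im_i^2\ge c\|m\|^2$. The second term is at most $C\|m\|\|\eta\|$. Using (11), for a large constant $C_1$ we obtain

$$
\tfrac{d}{dt}(U+C_1K)\le-cD+o(1)\Theta^2 .
$$

We must also control the scale $\theta$, which could collapse while opinions are near zero. Substituting $d=m+\theta g$ into $\dot\theta/\theta$ and using (13) gives

$$
\big|\dot\theta/\theta-(\varepsilon^2\bar x^2-\theta^2)\big|\le C(\theta\|m\|+D)+o(1)\Theta^2 .
$$

For small $\beta>0$, let $V=U+C_1K+\beta|\log(\theta/(\varepsilon a))|$. This function is bounded below, and almost everywhere

$$
\dot V\le-cD+\beta\operatorname{sgn}(\theta-\varepsilon a)(\varepsilon^2\bar x^2-\theta^2)+(C\beta^2+o(1))\Theta^2. \tag{14}
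$$

Consider three situations.

1. Suppose $\varepsilon a|\bar x|\ge2\theta$. Then $\theta<\varepsilon a$, and the middle term of (14) is at most $-\beta\Theta^2/2$.

2. Suppose $\varepsilon a|\bar x|<2\theta$ and $D\ge\sqrt\beta\,\theta^2$. Then $\Theta\le C\theta$, and $\dot V\le(-c\sqrt\beta+C\beta+o(1))\theta^2$.

3. Suppose $\varepsilon a|\bar x|<2\theta$, $D<\sqrt\beta\,\theta^2$, and $|\theta-\varepsilon a|>\gamma\theta$. Relation (3) for agent $k$ gives $|\bar x-a|\le C\beta^{1/4}+o(1)$. Hence $\varepsilon\le C\theta$ and $\Theta\le C\theta$. The middle term is at most
$$\beta\big(-|\theta^2-\varepsilon^2a^2|+\varepsilon^2|\bar x^2-a^2|\big)\le\beta\big(-\gamma+C\beta^{1/4}+o(1)\big)\theta^2.$$

Choose $\beta\le\gamma^4$ sufficiently small, and then $\varepsilon_0$. In all three situations, $\dot V\le-c'\theta^2$ for some $c'>0$.

If these situations covered all large times, $V$ would be nonincreasing. Its last term would then keep $\theta$ away from zero, forcing $V\to-\infty$. So at some time $D\le\gamma^2\theta^2$ and $|\theta-\varepsilon a|\le\gamma\theta$, which gives the claim.

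*Case (b).* Now $x_i\ge\min u>0$. Use the notation of Lemma 2(ii) with $x^\circ=a$, so that $m_i=d_i-g_ir_ix_i$. Put $q_i=\varepsilon v_i$ and $q_i^\circ=\varepsilon v_i^\circ$. Then $q_k^\circ=0$, and $q_i^\circ\in[c,C]$ for $i\ne k$.

For a large constant $T$, define $\Phi_i(z_i)$, up to an additive constant, by

$$
\Phi_i'=\tfrac{\kappa_i}{2}\big(q_i^\circ-\min\{q_i,T\}\big).
$$

Each $\Phi_i$ is bounded below. Let $D_i=m_i^2$ for $i\ne k$, and $D_k=\varepsilon^2\min\{q_k,T\}$. We claim that

$$
\dot\Phi_i\le\varepsilon m_i(x_i-a)-cD_i+C\eta_i^2+C\varepsilon^2m_i^2. \tag{15}
$$

If $q_i\le T$, multiply (6) by $\varepsilon$ and use $q_i(2m_i\eta_i-m_i^2)\le T\eta_i^2$. If $q_i>T$, then (2) gives $|d_i|\le\varepsilon/T+2|\eta_i|$. With constants independent of large $T$, it follows that

$$
\dot\Phi_i\le-cT\varepsilon^2+CT\eta_i^2,\qquad \varepsilon|m_i|+m_i^2\le C(\varepsilon^2+\eta_i^2).
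$$

Fixing $T$ large enough proves (15).

By (7), (8), and Lemma 3, $\bar m=o(1)\varepsilon$. Therefore
$$m_k^2\le C\sum\nolimits_{i\ne k}m_i^2+o(1)\varepsilon^2,\qquad \varepsilon\langle m,x-a\mathbf 1\rangle\le o(1)(\varepsilon^2+\|m\|^2).$$
Summing (15) and using (11), for large $C_1$ we get

$$
\tfrac{d}{dt}\Big(\sum\nolimits_i\pi_i\Phi_i+C_1K\Big)\le-c\big(\|m\|^2+\|\eta\|^2+D_k\big)+o(1)\varepsilon^2 .
$$

The differentiated function is bounded below. So at some time $\|m\|^2+\|\eta\|^2+D_k\le\gamma^2\varepsilon^2$. At that time $d=O(\varepsilon)$, and (3) for agent $k$ gives $x=a\mathbf 1+O(\gamma)$. The claim follows. ∎

It remains to show that a state satisfying (12) is captured by one equilibrium.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $\varepsilon_0>0$, depending only on $(W,u,\sigma)$, such that under (7) the solution of (1) converges exponentially to the same equilibrium $(x^*,y^*)$ for every $y(0)\in(0,1)^n$. The vector $x^*$ is the unique solution of the linear system*

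$$
x_k^*=u_k,\qquad (Wx^*)_i=\big(1+r_i\operatorname{sgn}(u_k(u_k-u_i))\big)x_i^*\quad(i\ne k), \tag{16}
$$

*and*

$$
y_i^*=\frac{r_i|x_i^*|}{r_i|x_i^*|+|x_i^*-u_i|}. \tag{17}
$$

*In particular, the median agent $k$ is the only leader, $0<y_i^*=O(\varepsilon)$ for $i\ne k$, and $x^*=u_k\mathbf 1+O(\varepsilon)$.*

*Proof.* By irreducibility, deleting row and column $k$ of $L$ leaves an invertible matrix $L'$. For small $\varepsilon$, system (16) therefore has a unique solution, and $x^*=a\mathbf 1+O(\varepsilon)$. For $i\ne k$, the odds $w_i^*$ given by (17) are of order $\varepsilon$, and
$$d_i^*=g_ir_ix_i^*=w_i^*(x_i^*-u_i).$$

Define

$$
\zeta_i=w_i/w_i^*-1\ \ (i\ne k),\qquad q=\varepsilon v_k,\qquad \nu=\|\eta\|/\varepsilon,\qquad Z=|\zeta|^2+\Lambda q^2+\nu^2,
$$

where $|\zeta|$ is the Euclidean norm and $\Lambda\ge1$ is chosen below. Suppose $Z\le\gamma_0^2$, for a small constant $\gamma_0$. The constants in the next estimates do not depend on $\Lambda$ or $\gamma_0$.

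By (2), $d_i=O(\varepsilon)$ for $i\ne k$, and hence also for $i=k$. By (3), $e_k=O(q+\varepsilon\nu)$. For $i\ne k$,

$$
-(L(x-x^*))_i=d_i-d_i^*=d_i^*\zeta_i+w_i(x_i-x_i^*)+(1+w_i)\eta_i .
$$

Inverting $L'$ gives

$$
\|x-x^*\|\le C(q+\varepsilon|\zeta|+\varepsilon\nu). \tag{18}
$$

Substituting back yields

$$
h_i=-\rho_i(x_i^*)^2\zeta_i(2+\zeta_i)+\varepsilon^2O(q+\nu+\varepsilon|\zeta|)\qquad(i\ne k).
$$

Using $\bar d=0$ and (8), we also find

$$
h_k=\varepsilon^2\big(\sigma_k^2a^2(1-g_k^2)+O(\gamma_0)+o(1)\big)\ge c\varepsilon^2,
$$

once $\gamma_0$ and $\varepsilon_0$ are small. Since $\dot\zeta_i=(1+\zeta_i)h_i$ and $\dot q=-qh_k$,

$$
\tfrac{d}{dt}|\zeta|^2\le\varepsilon^2(-c|\zeta|^2+Cq^2+C\nu^2),\qquad \tfrac{d}{dt}q^2\le-c\varepsilon^2q^2 .
$$

The forcing in (4) satisfies $|f_i|\le C\varepsilon^3(|\zeta|+q+\nu)$ for $i\ne k$, and $|f_k|\le C\varepsilon^3(1-y_k)=C\varepsilon^2qy_k$. Also $\bar y\ge\pi_ky_k\ge c\varepsilon$. By (4) and Young's inequality,

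$$
\tfrac{d}{dt}\nu^2\le-c\bar y\nu^2+\frac{C\|f\|^2}{\varepsilon^2\bar y}\le-c\varepsilon\nu^2+C\varepsilon^3(|\zeta|^2+\nu^2)+C\varepsilon^2q^2 .
$$

Choose $\Lambda$ large and then $\varepsilon_0$ small. Adding the three inequalities gives $\dot Z\le-c\varepsilon^2Z$ whenever $Z\le\gamma_0^2$. This set is therefore invariant, and by (18) every solution in it converges exponentially to $(x^*,y^*)$.

Finally, at a state satisfying (12), relations (2) and (3) give $x=a\mathbf 1+O(\gamma+\varepsilon)$ and

$$
w_i=\frac{d_i-\eta_i}{e_i+\eta_i}=w_i^*\big(1+O(\gamma+\varepsilon)\big)\qquad(i\ne k).
$$

For small $\gamma$ and $\varepsilon_0$, such a state has $Z\le\gamma_0^2$. Proposition 1 completes the proof. ∎

As an illustration, take three agents with $W_{ij}=1/3$, $u=(-1,\,1/5,\,1)$, and a small common $\rho$. Agent 2 becomes the only leader, even if the two extreme agents start with leadership arbitrarily close to one. The final opinions are

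$$
x^*=\frac15\left(\frac{1-\sqrt\rho}{1-3\rho},\ 1,\ \frac{1+\sqrt\rho}{1-3\rho}\right).
$$

**Remark 1.** In this regime, leadership is determined by an agent's position relative to the others. With distinct nonzero opinions and equal convictions, any agent whose centrality exceeds $1/2$ is the median agent. Moreover, the other agents' opinions enter (16) only through the side of $u_k$ on which they lie.

**Remark 2.** Some bound on conviction is necessary. If $\rho_iu_i^2>(Lu)_i^2$ for all $i$, the Jacobian of (1) at $(u,\mathbf 1)$ is triangular with negative diagonal. All agents then become leaders when $y(0)$ is close to $\mathbf 1$.

### B. Identifying all leaders on undirected networks of any size

The threshold in Theorem 1 comes partly from compactness and depends on the network. We now give an explicit condition that does not.

**Assumption 3.** The network is undirected, in the sense that $\pi_iW_{ij}=\pi_jW_{ji}$. All initial opinions lie in $[M/R,M]$, where $0<M\le1\le R$, and

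$$
100\,R^3M^2\,\rho_{\max}\big(1+1/\sqrt{\rho_{\min}}\big)\le1. \tag{19}
$$

The first requirement holds when $W$ is obtained by normalizing the rows of a symmetric matrix. Negative opinions are covered by symmetry. For equal convictions, (19) reads $\sqrt\rho+\rho\le1/(100R^3M^2)$, so it also admits $\rho>1$ if opinions are mild enough.

On $[0,\infty)^n$, define

$$
E(x)=\frac14\sum_{i,j}\pi_iW_{ij}(x_i-x_j)^2+\frac12\sum_i\pi_ir_i\,|x_i^2-u_i^2| .
$$

In the variables $x_i^2$, this function is convex, and its second term is an $\ell_1$ penalty.

**Lemma 5.** *Let Assumptions 1 and 3 hold. Minimizers of $E$ exist and lie in $[M/R,M]^n$. A positive vector $x^*$ is a minimizer if and only if some $g\in[-1,1]^n$ satisfies*

$$
-(Lx^*)_i=g_ir_ix_i^*,\qquad g_i(x_i^*-u_i)=|x_i^*-u_i|\qquad\text{for all }i. \tag{20}
$$

*In that case, $Q(x):=\langle x,(L+\operatorname{diag}(g_ir_i))x\rangle$ is nonnegative and vanishes exactly on the multiples of $x^*$. The minimizer is unique unless $L+\operatorname{diag}(\pm r_i)$ is singular for some choice of signs.*

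*Proof.* The function $E$ is coercive. Clipping a point outside $[M/R,M]^n$ to this box strictly decreases $E$. At a minimizer, (20) is the first-order condition.

Conversely, given (20), expanding the square shows that

$$
Q(x)=\frac12\sum_{i,j}\pi_iW_{ij}x_i^*x_j^*\Big(\frac{x_i}{x_i^*}-\frac{x_j}{x_j^*}\Big)^2,
$$

which is the classical ground-state representation. We have $|x_i^2-u_i^2|\ge g_i(x_i^2-u_i^2)$, with equality at $x^*$. Hence $E(x)\ge E(x^*)+Q(x)/2$.

So $x^*$ is a minimizer, and all minimizers are proportional and share the same $g$. If some $|g_i|<1$, then $x_i^*=u_i$ fixes the scale. Otherwise $x^*$ lies in the kernel of a matrix $L+\operatorname{diag}(\pm r_i)$. ∎

The next result assigns a storage function to each agent. Its key feature is that all agents share the multiplier $\tau$, so the inequalities can be summed over any undirected graph.

**Proposition 2.** *Let Assumptions 1 and 3 hold, and let $x^*,g$ be as in Lemma 5. Put $m_i=d_i-g_ir_ix_i$ and $\tau=10R(1+1/r_{\min})$. For each $i$ there is a locally Lipschitz function $U_i(x_i,z_i)$, bounded below, such that for almost all $t$*

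$$
\dot U_i\le m_i(x_i-x_i^*)+\tau m_i\eta_i-\eta_i^2/2. \tag{21}
$$

*Proof.* We omit the index $i$. It suffices to treat $g=\pm1$, using only $g(x^*-u)\ge0$. Indeed, if $|g|<1$, then $x^*=u$, both signs are admissible, and (21) follows by convex combination.

Let $\kappa$ and $v^\circ$ be as in Lemma 2(ii) with $x^\circ=x^*$, and put $\psi=(1+w)\eta$. By (19), $10\tau\rho M^2R^2\le1$.

*Construction.* Let $\hat x(w)$ be the point of $[M/R,M]$ at which the increasing function $\varphi(\xi)=w(1-u/\xi)-gr$ is closest to zero, and put $\hat e=\hat x-u$. For every $\xi$ in this interval, $\varphi(\hat x)$ lies between $0$ and $\varphi(\xi)$. Take $\xi=u$ and $\xi=x$, and note that $x\varphi(x)=m-\psi$. This gives

$$
g\hat e\ge0,\qquad w|\hat e|\le r\hat x,\qquad w|x-\hat x|\le(\hat x/u)|m-\psi|. \tag{22}
$$

Moreover, $(\hat x/u)^2\le\kappa R^2$. For $g=1$ this holds because $\kappa\ge1$, and for $g=-1$ because $\hat x\le u$.

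Let $w_0=r\kappa/(2R)$, and define

$$
U=\frac\tau2(we^2-grx^2)+\Phi(z),\qquad
\Phi'(z)=\begin{cases}\dfrac\kappa2(v^\circ-v)-\dfrac\tau2w\hat e^2,&w\ge w_0,\\[2mm]-\dfrac{9R}{2r},&w<w_0,\end{cases}
$$

with $\Phi$ continuous. Since $w\hat e^2\le\rho M^2v$, the function $U$ is bounded below. At almost every time with $w=w_0$ we have $h=0$, so the chain rule applies almost everywhere. It gives

$$
\mathcal R:=\dot U-m(x-x^*)-\tau m\eta=-\frac{\tau\psi^2}{1+w}+\Big(\frac\tau2we^2+\Phi'\Big)h-m(x-x^*).
$$

*Case 1: $w\ge w_0$.* By (6),

$$
w\mathcal R\le\frac\kappa2(2m\psi-m^2)-\tau y\psi^2+\frac\tau2w^2(e^2-\hat e^2)h .
$$

For the last term, we use

$$
(e^2-\hat e^2)h=(grxe-\hat ed)^2-(ed-grx\hat e)^2\le\big(grx(x-\hat x)-\hat em\big)^2 .
$$

By (22), that term is at most

$$
\frac\tau2\rho M^2(\hat x/u)^2(2|m|+|\psi|)^2\le\frac\kappa4(m^2+\psi^2).
$$

Maximizing over $m$ gives $w\mathcal R\le(5\kappa/4-\tau y)\psi^2$. Finally, $\kappa/y\le\kappa+2R/r\le\tau/5$. Hence $\mathcal R\le-\frac34\tau\psi^2/(1+w)$.

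*Case 2: $w<w_0$.* Since $\kappa|e|/x=x^*|1/u-1/x|\le R$, we have $w|e|\le rx/2$. Using $d=we+\psi$ and $|x-x^*|\le Rx$, we get

$$
-h\le2\psi^2-\frac{\rho x^2}{2},\qquad |m(x-x^*)|\le\Big(\frac32rx+|\psi|\Big)Rx\le2Rrx^2+\frac{R}{2r}\psi^2 .
$$

Also $\tau we^2/2\le1/(40r)$, so $-(\tau we^2/2+\Phi')$ lies in $[4R/r,\,9R/(2r)]$. Therefore

$$
\mathcal R\le\Big(\frac{19R}{2r}-\frac{\tau}{1+w}\Big)\psi^2\le-\frac{\tau\psi^2}{20(1+w)},
$$

where the last step uses $w\le r/2$, which implies $\tau/(1+w)\ge10R/r$.

In both cases $\mathcal R\le-\eta^2/2$, because $\tau\ge10$. ∎

**Theorem 2.** *Let Assumptions 1 and 3 hold. For every $y(0)\in(0,1)^n$, the solution of (1) converges to an equilibrium $(x^*,y^*)$, where $x^*$ minimizes $E$ and $y^*$ is given by (17). Agent $i$ emerges as a leader if and only if $x_i^*=u_i$. If all the matrices $L+\operatorname{diag}(\pm r_i)$ are nonsingular, the limit is independent of $y(0)$ and at least one leader emerges.*

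*Proof.* Fix a minimizer $x^*$. The matrix $L+\operatorname{diag}(g_ir_i)$ is self-adjoint for $\langle\cdot,\cdot\rangle$, maps $x$ to $-m$, and annihilates $x^*$. Thus $\langle m,x-x^*\rangle=-Q$ and $\langle m,\eta\rangle=-\dot Q/2$.

By Proposition 2, the function $V=\sum_i\pi_iU_i+\tau Q/2$ is bounded below and satisfies

$$
\dot V\le-Q-\|\eta\|^2/2 .
$$

So $V$ converges. Both $Q$ and $\|\eta\|^2$ are integrable and have bounded derivatives, so they tend to zero. In particular, $m\to0$.

Every limit point $(\tilde x,\tilde y)$ therefore has $\tilde x$ proportional to $x^*$, and

$$
(1-\tilde y_i)g_ir_i\tilde x_i=\tilde y_i(\tilde x_i-u_i).
$$

If $|g_i|<1$, then $\liminf_th_i>0$, so $\tilde y_i=1$ and $\tilde x_i=u_i$. If $|g_i|=1$, the last display forces $\tilde y_i>0$ and $g_i(\tilde x_i-u_i)\ge0$. Hence $\tilde x$ satisfies (20) and is a minimizer, and $\tilde y$ is determined from it by (17).

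Suppose there were several limit points. The limit set is connected, so their opinion vectors would fill a segment, with all $|g_i|=1$. Choose the reference minimizer $x^*$ in the interior of this segment. At interior points, $x_i\ne u_i$ and $w_ie_i=g_ir_ix_i$. So $\hat x_i=x_i$, and Case 1 of Proposition 2 applies. Differentiating along the segment then gives

$$
V=\sum\nolimits_i\tfrac{\pi_i\kappa_i}{2}\,(v_i-v_i^\circ\log v_i)+\text{constant}.
$$

This function has a strict minimum at $x^*$, where $v=v^\circ$. But $V$ converges along the solution, so it is constant on these limit points. The contradiction proves convergence.

The description of the leaders follows from (17). Under the nonsingularity condition, the minimizer is unique by Lemma 5. Also, some $|g_i|<1$, and that agent is a leader. ∎

The nonsingularity condition holds for almost every $\rho$. For equal convictions, it excludes only finitely many values, since each determinant is a polynomial in $\sqrt\rho$ with leading coefficient $\pm1$.

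To locate the leaders, let $\Gamma$ be the smallest constant such that $\max\xi-\min\xi\le\Gamma\|L\xi\|_\infty$ for all $\xi$.

**Corollary 1.** *Under Assumptions 1 and 3, the interval $J=[\min x^*,\max x^*]$ contains the initial opinions of all leaders and has length at most $\Gamma Mr_{\max}$. The agents whose initial opinions lie strictly on one given side of $J$ carry at most a fraction $\frac12(1+\Gamma Rr_{\max})$ of the weight $\sum_i\pi_ir_i$.*

*Proof.* The first claims follow from Theorem 2 and (20). Let $S$ be the set of agents on one side of $J$. On $S$, $g_i$ is constant and equal to $\pm1$. Since $\sum_i\pi_ir_ig_ix_i^*=0$, we get $\sum_{i\in S}\pi_ir_ix_i^*\le\frac12\sum_i\pi_ir_ix_i^*$. Now use $\max x^*/\min x^*\le1+\Gamma Rr_{\max}$. ∎

**Remark 3.** If $\sum_l\min\{W_{il},W_{jl}\}\ge\lambda>0$ for all $i,j$, then $W$ contracts the range of a vector by the factor $1-\lambda$, and so $\Gamma\le2/\lambda$. On such networks, Corollary 1 places all leaders and all final opinions near an approximate weighted median, with errors of order $\sqrt{\rho_{\max}}$ that do not depend on $n$.

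## V. Conclusion

We determined who leads in the model of [6] in two regimes. Under weak conviction and Assumption 2, the median agent becomes the only leader of any strongly connected network, from every interior initial leadership profile. For opinions of one sign on connected undirected networks, condition (19) guarantees convergence at every population size, and a convex problem identifies the leaders.

The threshold in Theorem 1 is not explicit, and the constants in (19) are not optimized. Natural next steps are to find the sharp range of convictions for these results, and to obtain a condition independent of population size for opinions of mixed sign on well-mixed networks.
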